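\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{Policy Iteration with a Value-Gradient Loss\\ Approximates Nonsmooth Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration for deterministic optimal control is often carried out by computing costs along characteristic curves and fitting them by least squares. Bensoussan, Han, Yam and Zhou fit the value and its gradient together, with weights $\mu$ and $1-\mu$. We prove that this loss selects the viscosity solution as $\mu\to1$, even when the value function has shocks and although no viscosity is added to the dynamics. We treat periodic problems with a compact control set and a $C^{1,1}_{\rm loc}$ Hamiltonian satisfying a growth condition, in any dimension, on any finite horizon and at any discount rate. The fit is exact and uses Lebesgue measure. The gradient labels are first projected onto a convex set of fields with uniformly Lipschitz divergence.

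For each $0<\mu<1$, the iteration converges to the same limit from every initial guess with Lipschitz gradient. As $\mu\to1$, this limit tends uniformly to the value function, its gradient has $L^1$ error $O(\sqrt{1-\mu})$, and its feedback has mean excess cost $O(1-\mu)$. The last order is sharp. The limit is exact for every $\mu$ if the true value-gradient lies in the convex set. For $C^3$ Hamiltonians with polynomial bounds, a variant with a small second-order penalty needs only polynomially many iterations in the inverse accuracy.
\end{abstract}

\noindent\textbf{Key words.} Optimal control, Hamilton--Jacobi equation, policy iteration, viscosity solution, supervised learning, characteristic curve.

\noindent\textbf{AMS subject classifications.} 49L25, 49M25, 65M12.

\section{Introduction}

Dynamic programming reduces a deterministic optimal control problem to a Hamilton--Jacobi equation (HJE) for the value function, and the gradient of this function determines the optimal feedback. Unless the horizon is short, the discount is large or the problem is convex, the value-gradient is usually discontinuous. It jumps at states from which there are several optimal trajectories. The position of these shocks is fixed by the notion of viscosity solution, and a numerical method has to find it. The standard way to guarantee this is to use a monotone scheme \cite{BS}.

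In higher dimensions one usually turns to policy iteration, also called successive approximation \cite{LL,SL,BSW}, which is a form of Newton's method \cite{PB}. Each step solves a linear transport equation for the cost of the current policy. This can be done along characteristic curves, and supervised learning then extends the data to the whole state space. Bensoussan, Han, Yam and Zhou \cite{BHYZ} introduced decoupled equations for the value-gradient that have the same characteristics. They fit both kinds of labels with the loss
\begin{equation}\label{eq:introloss}
\mu\,\|\text{value error}\|_{L^2}^2+(1-\mu)\,\|\text{gradient error}\|_{L^2}^2 .
\end{equation}
Losses of this kind also appear in \cite{Cz,NGK}. The experiments in \cite{BHYZ} show that $0<\mu<1$ is considerably more robust than $\mu=1$. The convergence theorem there concerns the gradient iteration without the fit, and it needs a discount so large that the value-gradient stays Lipschitz. The method is combined with operator splitting for stochastic problems in \cite{BNTT}.

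The other convergence results known to us fall mainly into two groups. The first studies exact deterministic policy iteration. Its limit is identified under further hypotheses, such as a $C^1$ limit and equicontinuous gradients \cite{KK}; see also \cite{LPC}, and \cite{EAH} for the loss of one derivative at each step. Meng et al.\ \cite{Meng} state a convergence theorem in the viscosity sense, without a rate, for the exact iteration in undiscounted stabilization problems. Their neural version follows the exact iterates for any fixed number of steps. The second group relies on diffusion. This may be present in the problem \cite{KSS,GGKTZ}, or it may be supplied by a monotone difference scheme \cite{TTZ,GTZ,CK,KKCK}. The smoothed Newton method in \cite{GGKTZ} allows small viscosity, but it needs a positive viscosity and a small initial residual. We know of no earlier result showing that a least-squares fit of costs, computed along deterministic characteristics, puts the shocks in the right place.

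In the present paper we prove this for the loss \eqref{eq:introloss}. We work on the torus, with a finite horizon and a compact control set (Assumption~\ref{ass}), and the loss is minimized exactly with respect to Lebesgue measure. We make one change to the labels of \cite{BHYZ}: the gradient labels are projected onto a closed convex set $\cC$ of fields with uniformly Lipschitz divergence. The resulting method has the following properties.
\begin{enumerate}
\item[(1)] For each $\mu\in(0,1)$, it converges to one limit from every initial guess with Lipschitz gradient. There is no smallness condition on the horizon or the initial error, and the discount may be zero.
\item[(2)] As $\mu\to1$, the limit tends uniformly to the viscosity solution. Its feedback has mean excess cost $O(1-\mu)$, and this order cannot be improved.
\item[(3)] If the true value-gradient belongs to $\cC$, the limit is the exact value function for every $\mu\in(0,1)$.
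\item[(4)] For $C^3$ Hamiltonians with polynomial bounds, a variant with a small second-order penalty reaches mean excess cost $\delta$ in a number of iterations polynomial in $1/\delta$.
\end{enumerate}
The set $\cC=\{0\}$ is allowed. Thus it is the gradient \emph{term} of the loss that locates the shocks, while the gradient \emph{labels} remove the bias in smooth problems.

The mechanism is as follows. The cost of a policy always lies above the value function. We show that if a policy is greedy for the fit of its own cost, then this fit lies below the value function up to a small error. Since the fit preserves the mean, both functions must be close to the value function.

Several tools in the proof are borrowed. The second differentiation of the Hamiltonian is the usual computation behind semiconcavity estimates. The $L^1$ comparison follows Lin and Tadmor \cite{LT}, and the logarithmic bound on the iterates is in the manner of \cite{BKM}. A filtered quadratic term of one sign, similar to the one in \eqref{eq:model} below, occurs in the regularized Burgers equation of \cite{GJCP}.

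Section~\ref{sec:2} sets up the problem and reviews policy iteration. Section~\ref{sec:3} gives the fitted iteration and its convergence analysis. Section~\ref{sec:4} treats inexact training and the number of iterations. Section~\ref{sec:5} contains two analytical examples, and Section~\ref{sec:6} concludes.

\section{Problem Formulation and Review of HJE}\label{sec:2}

\subsection{Deterministic control problem}

Let $\T^d=(\R/2\pi\mathbb Z)^d$, $T>0$ and $\rho\ge0$, and let $\cU$ be a nonempty compact subset of a Euclidean space. The value function is
\[
V(t,x)=\inf_{a(\cdot)}\Big\{\int_t^T e^{-\rho(s-t)}\,l(X(s),a(s))\,ds+e^{-\rho(T-t)}h(X(T))\Big\},
\]
where $a:[t,T]\to\cU$ is measurable, $\dot X=g(X,a)$ and $X(t)=x$. The Hamiltonian
\begin{equation}\label{eq:H}
H(x,p)=\min_{a\in\cU}\,[\,g(x,a)\cdot p+l(x,a)\,]
\end{equation}
is concave in $p$. The following assumption is in force throughout.

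\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[\textbf{A1.}] The functions $g$ and $l$, and their $x$-derivatives up to order two, are continuous on $\T^d\times\cU$. The terminal cost $h$ is Lipschitz, and $D^2h\le CI$ in distributions.
\item[\textbf{A2.}] The minimum in \eqref{eq:H} is attained at a unique point $\hat a(x,p)$. The derivatives $H_x$ and $H_p$ are locally Lipschitz, and
\[
|H_x(x,p)-H_x(y,p)|\le C(1+|p|^2)|x-y| .
\]
\end{itemize}
\end{assumption}

By the envelope theorem,
\[
H_p=g(x,\hat a),\qquad H-p\cdot H_p=l(x,\hat a),\qquad H_x=D_xg(x,\hat a)^\top p+\nabla_xl(x,\hat a).
\]
Condition A2 holds when $g=f(x)+B(x)a$, the data $f,B,l$ are smooth, $\cU$ is convex and $l$ is strongly convex in $a$. Indeed, in that case $|\hat a(x,p)-\hat a(y,p')|\le C(1+|p|)|x-y|+C|p-p'|$. The matrix $B$ may have any rank, and no convexity in $x$ is needed.

In general, $H_p$ and $H-p\cdot H_p$ are bounded, and $|H_x|\le C(1+|p|)$. Treating the cases $|p-p'|\le1$ and $|p-p'|>1$ separately, we obtain
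\begin{equation}\label{eq:Hx}
|H_x(x,p)-H_x(x,p')|\le C_R|p-p'|\qquad\text{for all }p\in\R^d,\ |p'|\le R .
\end{equation}

\noindent\textbf{Notations.} The symbols $\nabla$, $D$, $\Delta$, $\dv$ and $\Lip$ refer to the variable $x$, and $\|\cdot\|_r$ is the norm of $L^r(\T^d)$. Functions on $\T^d$ are viewed as periodic functions when they are convolved with kernels on $\R^d$. Constants $C$ depend only on the control problem, including $d$ and $T$, and on the number $M$ in \eqref{eq:C}. Constants $C_*$ may also depend on $\mu$ and on the data used to start the iteration.

\subsection{Hamilton--Jacobi equation}

We use the following standard facts \cite[Chapter 7]{CS}. The function $V$ is Lipschitz on $[0,T]\times\T^d$. It is the viscosity solution of
\begin{equation}\label{eq:HJ}
\partial_tV+H(x,\nabla V)-\rho V=0,\qquad V(T)=h,
\end{equation}
and it satisfies this equation almost everywhere. Moreover $D^2V(t)\le CI$ for all $t$. Since $CI-D^2V(t)$ is a nonnegative matrix measure and $\Delta V(t)$ has mean zero,
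\begin{equation}\label{eq:BV}
D^2V(t)\text{ is a measure of total variation at most }C .
\end{equation}

\subsection{Policy evaluation for the value and its gradient}

Call $u:[0,T]\times\T^d\to\R$ \emph{admissible} if $u$ and $\nabla u$ are continuous and $\nabla u$ is Lipschitz in $x$, uniformly in $t$. Its greedy policy $\hat a(x,\nabla u(t,x))$ has velocity and running cost
\[
b_u=H_p(x,\nabla u),\qquad l_u=H(x,\nabla u)-b_u\cdot\nabla u .
\]
The value labels $\Phi_u$ and the gradient labels $\lambda_u$ are defined by the finite-horizon form of the equations in \cite{BHYZ}:
\begin{align}
\partial_t\Phi_u+b_u\cdot\nabla\Phi_u+l_u&=\rho\Phi_u, & \Phi_u(T)&=h,\label{eq:Phi}\\
\partial_t\lambda_u+(D\lambda_u)\,b_u+H_x(x,\nabla u)&=\rho\lambda_u, & \lambda_u(T)&=\lambda_T.\label{eq:lam}
\end{align}
Here $\lambda_T=\nabla h$ if $\nabla h$ is Lipschitz. Otherwise $\lambda_T$ is any fixed Lipschitz field.

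These $d+1$ scalar equations are decoupled, and they are solved by integration along $\dot X=b_u(s,X)$. Their solutions are Lipschitz in $(t,x)$ and satisfy the equations almost everywhere. Since $\Phi_u$ is the cost of the greedy policy,
\begin{equation}\label{eq:above}
V\le\Phi_u,\qquad |\Phi_u|\le\|h\|_\infty+T\max|l| .
\end{equation}
We call $\Phi_u-V$ the \emph{excess cost}. Classical policy iteration is the map $u\mapsto\Phi_u$, which need not preserve admissibility.

\section{Formulation for the Fitted Value Function}\label{sec:3}

\subsection{Equation for the fit}

Fix $M\ge0$ and a nonempty closed convex set
\begin{equation}\label{eq:C}
\cC\subset\{\xi\in L^2(\T^d;\R^d):\ \Lip(\dv\xi)\le M\}.
\end{equation}
For instance, $\cC$ may be $\{0\}$, a ball of $W^{2,\infty}$, or the whole set on the right. Since $\dv\xi$ has mean zero, $\|\dv\xi\|_\infty\le C$ on $\cC$. Let $P$ be the nearest-point projection onto $\cC$ in $L^2$. It is $1$-Lipschitz.

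Given labels $(\Phi,\lambda)$ at one time, consider the loss
\begin{equation}\label{eq:loss}
\mu\,\|\Phi-w\|_2^2+(1-\mu)\,\|P\lambda-\nabla w\|_2^2,\qquad w\in H^1(\T^d).
\end{equation}
Put
\[
\nu=\frac{1-\mu}{\mu},\qquad S=(1-\nu\Delta)^{-1}=\int_0^\infty e^{-s}e^{s\nu\Delta}\,ds .
\]
By the Euler--Lagrange equation, the minimizer of \eqref{eq:loss} is
\begin{equation}\label{eq:fit}
u=S(\Phi-\nu\dv P\lambda).
\end{equation}

Let $\Gamma$ be the Gaussian kernel of $e^{\nu\Delta}$. We measure local averages by the norm
\[
\|F\|_\sharp=\sup_x\,(\Gamma*|F|)(x).
\]
For an excess cost, this is the largest expected loss when the initial state is perturbed by Gaussian noise of covariance $2\nu I$. Clearly $\|F\|_\sharp\le\|F\|_\infty$ and $\|k*F\|_\sharp\le\|k\|_{L^1(\R^d)}\|F\|_\sharp$.

\begin{lemma}\label{lem:kernel}
The operator $S$ is convolution with an even probability density $K$ on $\R^d$, and
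\begin{equation}\label{eq:K}
\int|z|^2K=2d\nu,\qquad \int|\nabla K|\le C\nu^{-1/2},\qquad \Gamma*K\ge e^{-d/2}\,\Gamma .
\end{equation}
For Lipschitz $F$,
\begin{equation}\label{eq:log}
\|D^2SF\|_\infty\le C\nu^{-1/2}+C\nu^{-1}\|F\|_\infty\log(e+\Lip F).
\end{equation}
\end{lemma}

\begin{proof}
The first two statements in \eqref{eq:K} follow by integrating the corresponding facts for the heat kernel. For the third, use
\[
\Gamma(x-z)+\Gamma(x+z)\ge2\Gamma(x)e^{-|z|^2/4\nu},
\]
the evenness of $K$ and Jensen's inequality. For \eqref{eq:log}, use
\[
\|D^2e^{\tau\Delta}F\|_\infty\le C\min\{\tau^{-1/2}\Lip F,\ \tau^{-1}\|F\|_\infty\}
\]
and split the integral defining $S$ at $s=(e+\Lip F)^{-2}$.
\end{proof}

\subsection{Policy iteration with the value-gradient loss}

\begin{algorithm}\label{alg}
Choose an admissible $u^{(0)}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Solve \eqref{eq:Phi} and \eqref{eq:lam} with $u=u^{(k)}$ along the characteristics, to obtain $\Phi^{(k+1)}$ and $\lambda^{(k+1)}$.
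\item For each $t$, let $u^{(k+1)}(t)$ minimize \eqref{eq:loss} with the labels $\Phi^{(k+1)}(t)$ and $\lambda^{(k+1)}(t)$.
\end{enumerate}
\end{algorithm}

A model computation explains why this works. Take $H=-|p|^2/2$, $\rho=0$ and $\cC=\{0\}$. At a fixed point, $\Phi_u=u-\nu\Delta u$. Substituting this into \eqref{eq:Phi} and using $\frac12\Delta|\nabla u|^2=\nabla u\cdot\nabla\Delta u+|D^2u|^2$, we find
\begin{equation}\label{eq:model}
\partial_tu-\tfrac12|\nabla u|^2=\nu S\big[|D^2u|^2\big]\ge0 .
\end{equation}
The right side need not be small near a shock, but it has a sign. That sign gives $u\le V+C\nu$, where the error comes from $u(T)=Sh$. On the other hand, $\Phi_u\ge V$ and $\int\Phi_u=\int u$. Hence $\|\Phi_u-V\|_1\le C\nu$.

\subsection{Convergence analysis}

The main theorem rests on three lemmas. The first gives convergence for fixed $\mu$. The second extends the inequality in \eqref{eq:model} to general Hamiltonians. The third turns that inequality into a bound on the excess cost.

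\begin{lemma}\label{lem:conv}
Let $0<\mu<1$. All iterates of Algorithm~\ref{alg} are admissible, and the algorithm has exactly one admissible fixed point $u$. From every admissible $u^{(0)}$, the triple $(u^{(k)},\nabla u^{(k)},\Phi^{(k)})$ converges uniformly to $(u,\nabla u,\Phi_u)$, and
\begin{equation}\label{eq:fact}
\sup_t\|u^{(k)}(t)-u(t)\|_{H^1}\le C_*^{\,k+1}/k!\,.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $u^{(k)}$ is admissible. By \eqref{eq:fit} and \eqref{eq:log}, $u^{(k+1)}$ has a bounded Hessian. It is also continuous in $t$ with values in $H^1$, since $P$ is continuous on $L^2$. Hence it is admissible. By \eqref{eq:above} and \eqref{eq:K}, $|u^{(k)}|+|\nabla u^{(k)}|\le C_*$ for all $k$.

Put $L_k(t)=1+\Lip\nabla u^{(k)}(t)$. For $u=u^{(k)}$, the coefficients and sources of \eqref{eq:Phi} and \eqref{eq:lam} have Lipschitz constants at most $C_*L_k(t)$. Gr\"onwall's inequality along the characteristics gives
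\begin{equation}\label{eq:lipbound}
\log\big(e+\Lip\Phi^{(k+1)}(t)+\Lip\lambda^{(k+1)}(t)\big)\le C_*+C_*\int_t^TL_k(s)\,ds .
\end{equation}
By \eqref{eq:log} and \eqref{eq:above}, it follows that
\[
L_{k+1}(t)\le C_*+C_*\int_t^TL_k(s)\,ds .
\]
Enlarge $C_*$ so that $L_0\le C_*$. Induction yields $L_k(t)\le C_*e^{C_*(T-t)}$ for all $k$. By \eqref{eq:lipbound}, the labels are also Lipschitz uniformly in $k$.

Now let $w$ and $\tilde w$ be admissible functions that obey such bounds. The difference $E=\Phi_w-\Phi_{\tilde w}$ solves
\begin{equation}\label{eq:diff}
\partial_tE+b_w\cdot\nabla E-\rho E=-(b_w-b_{\tilde w})\cdot\nabla\Phi_{\tilde w}-(l_w-l_{\tilde w}),\qquad E(T)=0 .
\end{equation}
The right side is bounded pointwise by $C_*|\nabla w-\nabla\tilde w|$, and $|\dv b_w|\le C_*$. The same holds for the equation satisfied by $\lambda_w-\lambda_{\tilde w}$. The $L^2$ energy estimate gives
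\[
\|(\Phi_w-\Phi_{\tilde w})(t)\|_2+\|(\lambda_w-\lambda_{\tilde w})(t)\|_2\le C_*\int_t^T\|(w-\tilde w)(s)\|_{H^1}\,ds .
\]
The map \eqref{eq:fit} is Lipschitz from $L^2$ to $H^1$. Hence the next iterates $w^+$ and $\tilde w^+$ satisfy
\begin{equation}\label{eq:volt}
\|(w^+-\tilde w^+)(t)\|_{H^1}\le C_*\int_t^T\|(w-\tilde w)(s)\|_{H^1}\,ds .
\end{equation}
Applying \eqref{eq:volt} to consecutive iterates and summing gives a limit $u$ with \eqref{eq:fact}. The uniform Lipschitz bounds show that $u$ is admissible, and they upgrade the $L^2$ convergence to uniform convergence. By \eqref{eq:volt}, $u$ is a fixed point. By \eqref{eq:volt} and Gr\"onwall's inequality, any two admissible fixed points coincide.
\end{proof}

\begin{lemma}\label{lem:sub}
\leavevmode
\begin{enumerate}
\item[(a)] If $w\in C^1(\T^d)$ and $\Delta w$ is Lipschitz, then in distributions
\begin{equation}\label{eq:boch}
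\Delta[H(\cdot,\nabla w)]\le H_p(\cdot,\nabla w)\cdot\nabla\Delta w+2\dv[H_x(\cdot,\nabla w)]+C(1+|\nabla w|^2).
\end{equation}
\item[(b)] Let $u$ be the fixed point and $v=S\Phi_u$. Then
\begin{equation}\label{eq:star}
\begin{gathered}
|\nabla u-\nabla v|\le C\nu,\\
\partial_tv+H(x,\nabla u)-\rho v\ \ge\ -2\nu\dv S[H_x(\cdot,\nabla u)]-C\nu\,S[1+|\nabla u|^2].
\end{gathered}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For smooth $H$ and $w$, the chain rule gives
\begin{equation}\label{eq:chain}
\Delta[H(\cdot,\nabla w)]=H_p\cdot\nabla\Delta w+2\dv[H_x(\cdot,\nabla w)]-\tr H_{xx}+\sum_iH_{pp}\nabla w_{x_i}\cdot\nabla w_{x_i}.
\end{equation}
The last sum is nonpositive by concavity, and $|H_{xx}|\le C(1+|p|^2)$ by A2. In general, mollify $w$ in $x$ and $H$ in $(x,p)$. This preserves concavity and the bound on $H_{xx}$. Every term of \eqref{eq:boch} then converges in distributions.

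(b) Write $\Phi=\Phi_u$ and $\xi=P\lambda_u$. Equation \eqref{eq:Phi} reads
\begin{equation}\label{eq:Phi2}
\partial_t\Phi+H(x,\nabla u)-\rho\Phi=b_u\cdot\nabla(u-\Phi).
\end{equation}
By \eqref{eq:fit}, $u-\Phi=\nu\Delta u-\nu\dv\xi$. In particular $\Delta u$ is Lipschitz, and the right side of \eqref{eq:Phi2} is at least $\nu\,b_u\cdot\nabla\Delta u-C\nu$. Part (a) gives
\[
\partial_t\Phi+(1-\nu\Delta)[H(\cdot,\nabla u)]-\rho\Phi\ \ge\ -2\nu\dv[H_x(\cdot,\nabla u)]-C\nu(1+|\nabla u|^2).
\]
Applying the positive operator $S$ proves the second inequality in \eqref{eq:star}. The first follows from $u-v=-\nu S\dv\xi$.
\end{proof}

For any admissible $w$, the function $v=S\Phi_w$ is $C^1$ in $(t,x)$. Indeed, $\partial_tv=S[\rho\Phi_w-l_w-b_w\cdot\nabla\Phi_w]$, and $\nabla\Phi_w$ is bounded and weak-$*$ continuous in $t$. So \eqref{eq:star} is an inequality between continuous functions.

\begin{lemma}\label{lem:err}
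Let $\nu\le1$. Let $u$ and $w$ be admissible, and suppose that $u$ and $v=S\Phi_w$ satisfy \eqref{eq:star}. Then $W=\Phi_w-V\ge0$ satisfies
\[
\|W(t)\|_1\le C\nu,\qquad \|W(t)\|_\sharp\le C\sqrt\nu,\qquad 0\le t\le T .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the right side of \eqref{eq:star} is controlled by $W$.}
Put $p_0=S\nabla V$ and $\omega=\sqrt\nu\,|\nabla K|*W$. Both are bounded by $C$, by \eqref{eq:above} and \eqref{eq:K}. Since $v=SV+SW$,
\begin{equation}\label{eq:p0}
|\nabla v-p_0|\le\omega/\sqrt\nu,\qquad |\nabla u-p_0|\le\omega/\sqrt\nu+C\nu .
\end{equation}
Consequently $\nu(1+|\nabla u|^2)\le C(\nu+\omega^2)\le C(\nu+\omega)$. By \eqref{eq:Hx},
\[
\nu\,\big|\dv S[H_x(\cdot,\nabla u)-H_x(\cdot,p_0)]\big|\le C\sqrt\nu\,|\nabla K|*\omega+C\nu .
\]
Since $p_0$ is bounded and $H_x$ is locally Lipschitz, $|\dv[H_x(\cdot,p_0)]|\le C(1+|D^2SV|)$. Finally, $|H(x,\nabla u)-H(x,\nabla v)|\le C\nu$. Thus \eqref{eq:star} implies
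\begin{equation}\label{eq:subsol}
\partial_tv+H(x,\nabla v)-\rho v\ge-R,
\end{equation}
where
\[
R=C\big(\nu+\nu S|D^2SV|+S\omega+\sqrt\nu\,|\nabla K|*\omega\big).
\]
We have $\|D^2SV\|_1\le C$ by \eqref{eq:BV}, and $\|D^2SV\|_\infty\le C\nu^{-1/2}$ by \eqref{eq:K}. Therefore, at each time,
\begin{equation}\label{eq:R}
\|R\|_1\le C(\nu+\|W\|_1),\qquad \|R\|_\sharp\le C(\sqrt\nu+\|W\|_\sharp).
\end{equation}

\emph{Step 2: the mean excess cost.}
Let $G=H_p(x,\nabla V)$. Then $\dv G\ge-C$ in distributions. To see this, mollify $H$ and $V$. The divergence becomes $\tr H_{px}+\tr(H_{pp}D^2V)$. This is bounded below, because $\nabla V$ is bounded, $-CI\le H_{pp}\le0$ on the relevant set, and $D^2V\le CI$. The bound passes to the limit, since the mollified gradients converge boundedly almost everywhere.

Put $z=v-V$. By concavity, $H(x,\nabla v)\le H(x,\nabla V)+G\cdot\nabla z$. Subtracting \eqref{eq:HJ} from \eqref{eq:subsol} gives $\partial_tz+G\cdot\nabla z-\rho z\ge-R$ almost everywhere. Hence the Lipschitz function $z_+=\max(z,0)$ satisfies
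\[
\partial_tz_++G\cdot\nabla z_+\ge-R .
\]
Let $y(t)=\int z_+(t)\,dx$. Integrating and using $\dv G\ge-C$, we get $-y'\le Cy+\|R\|_1$. Since $W\ge0$ and $S$ preserves integrals,
\[
\|W\|_1=\int(\Phi_w-V)\,dx=\int(v-V)\,dx\le y .
\]
By \eqref{eq:R}, $-y'\le C(y+\nu)$. Also $z(T)=Sh-h=\nu S\Delta h\le C\nu$. Gr\"onwall's inequality gives $\|W\|_1\le y\le C\nu$.

\emph{Step 3: local averages.}
Let $\bar v=\Gamma*v$. We have $|H(x-\zeta,p)-H(x,p)|\le C|\zeta|(1+|p|)$ and $|\zeta|\,\Gamma(\zeta)\le C\sqrt\nu\,(\Gamma*\Gamma)(\zeta)$. Jensen's inequality and \eqref{eq:p0} give
\begin{align*}
\Gamma*[H(\cdot,\nabla v)]&\le H(\cdot,\nabla\bar v)+C\sqrt\nu\,(1+\|\nabla v\|_\sharp)\\
&\le H(\cdot,\nabla\bar v)+C(\sqrt\nu+\|W\|_\sharp).
\end{align*}
Convolving \eqref{eq:subsol} with $\Gamma$ and using \eqref{eq:R}, we find that for every $a\in\cU$,
\[
\partial_t\bar v+g(x,a)\cdot\nabla\bar v+l(x,a)-\rho\bar v\ge-C(\sqrt\nu+\|W(t)\|_\sharp).
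\]
Integrate along an arbitrary controlled trajectory, use $\bar v(T)\le h+C\sqrt\nu$, and take the infimum over controls. This gives
\[
\bar v(t)-V(t)\le C\sqrt\nu+C\int_t^T\|W(s)\|_\sharp\,ds .
\]
On the other hand, by \eqref{eq:K} and the Lipschitz continuity of $V$,
\[
\bar v-V=\Gamma*K*W+(\Gamma*K*V-V)\ge e^{-d/2}\,\Gamma*W-C\sqrt\nu .
\]
Gr\"onwall's inequality completes the proof.
\end{proof}

We now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $T>0$ and $\rho\ge0$ be arbitrary, and let $\cC$ be as in \eqref{eq:C}.
\begin{enumerate}
\item[(i)] For every $\mu\in(0,1)$, Algorithm~\ref{alg} converges from every admissible initial guess to the same function $u_\mu$. The iterates, their gradients and their costs converge uniformly, and \eqref{eq:fact} holds.
\item[(ii)] For $\mu\in[\frac12,1)$ and all $t\in[0,T]$, the cost $\Phi_\mu$ of the greedy policy of $u_\mu$ satisfies
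\begin{equation}\label{eq:main1}
\|\Phi_\mu-V\|_1\le C(1-\mu),\qquad \|\Phi_\mu-V\|_\sharp\le C(1-\mu)^{1/2},
\end{equation}
and the fitted function satisfies
\begin{equation}\label{eq:main2}
\begin{gathered}
\|u_\mu-V\|_1\le C(1-\mu),\qquad \|\nabla u_\mu-\nabla V\|_1\le C(1-\mu)^{1/2},\\
\|u_\mu-V\|_\infty\le C(1-\mu)^{1/(d+2)} .
\end{gathered}
\end{equation}
\item[(iii)] If $\nabla V(t)\in\cC$ for all $t\in[0,T]$, then $u_\mu=\Phi_\mu=V$ for every $\mu\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:conv}.

In part (ii), $\nu\le2(1-\mu)\le1$, so Lemmas~\ref{lem:sub} and~\ref{lem:err} give \eqref{eq:main1}. With $W=\Phi_\mu-V$ and $\xi=P\lambda_{u_\mu}$, write
\[
u_\mu-V=SW+(SV-V)-\nu S\dv\xi .
\]
The last term is $O(\nu)$ in $W^{1,\infty}$. By \eqref{eq:BV} and \eqref{eq:K}, the middle term satisfies
\[
\|SV-V\|_1=\nu\|S\Delta V\|_1\le C\nu,\qquad \|S\nabla V-\nabla V\|_1+\|SV-V\|_\infty\le C\sqrt\nu .
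\]
The first term satisfies $\|SW\|_1\le C\nu$ and $\|\nabla SW\|_1\le C\nu^{-1/2}\|W\|_1\le C\sqrt\nu$. To bound it uniformly, let $0<s_0\le1$. A comparison of Gaussian kernels gives $e^{s\nu\Delta}W\le s_0^{-d/2}\|W\|_\sharp$ for $s_0\le s\le1$, and the semigroup property gives the same bound for $s\ge1$. Hence
\[
0\le SW\le Cs_0+Cs_0^{-d/2}\sqrt\nu .
\]
The choice $s_0=\nu^{1/(d+2)}$ proves \eqref{eq:main2}.

In part (iii), $\Delta V(t)$ is Lipschitz uniformly in $t$. By \eqref{eq:log}, $V=S(V-\nu\Delta V)$ has a bounded Hessian. So $V$ is admissible and $\lambda_T=\nabla h$. Equation \eqref{eq:HJ} and its $x$-derivative show that $V$ and $\nabla V$ are Lipschitz solutions of \eqref{eq:Phi} and \eqref{eq:lam} with $u=V$. Thus $\Phi_V=V$ and $P\lambda_V=\lambda_V=\nabla V$, and the loss \eqref{eq:loss} vanishes at $V$. So $V$ is a fixed point, and the fixed point is unique.
\end{proof}

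The discounted infinite-horizon problem can be reached by truncation, at every positive discount rate.

\begin{corollary}\label{cor:inf}
Let $g$ and $l$ satisfy Assumption~\ref{ass}, let $\rho>0$, and let $V_\infty$ be the infinite-horizon value function. For every $\delta>0$ there are $T$ and $\mu_0<1$ with the following property. For $h=0$ and $\mu_0<\mu<1$, we have $\|u_\mu(0)-V_\infty\|_\infty\le\delta$. Moreover, the greedy policy of $u_\mu$, continued by any fixed control after time $T$, has infinite-horizon excess cost at most $\delta$ in $L^1$.
\end{corollary}

\begin{proof}
The cost incurred after time $T$ is at most $\rho^{-1}e^{-\rho T}\max|l|$ in absolute value. Choose $T$ to make this small, and then apply Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Inexact Training and the Number of Iterations}\label{sec:4}

The constant $C_*$ obtained in \eqref{eq:fact} grows very fast as $\mu\to1$, because the proof uses Lipschitz bounds on the labels. In this section we show that a small second-order penalty leads to polynomial bounds. We assume in addition:
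\begin{itemize}
\item[\textbf{A3.}] $H$ is $C^3$, and its derivatives up to order three are bounded by $C(1+|p|)^3$.
\end{itemize}
An example is $g=f(x)+B(x)a$ with $|a|\le1$ and $l=q(x)-\sqrt{1-|a|^2}$, where $f,B,q$ are smooth. In this case $H=f\cdot p+q-\sqrt{1+|B^\top p|^2}$.

Let $0<\nu\le1$ and $\varepsilon=\nu^{18}$. We use no gradient labels, and we replace \eqref{eq:loss} by
\begin{equation}\label{eq:loss2}
\|\Phi-w\|_2^2+(\nu+\varepsilon)\|\nabla w\|_2^2+\nu\varepsilon\|\Delta w\|_2^2 .
\end{equation}
The minimizer is $\widehat S\Phi$, where $\widehat S=(1-\varepsilon\Delta)^{-1}S$.

\begin{theorem}\label{thm:poly}
Let A1--A3 hold.
\begin{enumerate}
\item[(i)] Let $w$ be any admissible function such that $\sup_t\|\nabla w-\nabla\widehat S\Phi_w\|_{W^{1,\infty}}\le\nu^6$. Then $\sup_t\|\Phi_w-V\|_1\le C\nu$.
\item[(ii)] Let $u^{(0)}$ be admissible, $\Phi^{(k+1)}=\Phi_{u^{(k)}}$ and $u^{(k+1)}=\widehat S\Phi^{(k+1)}$. Then
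\[
\sup_t\|\Phi^{(k)}-V\|_1\le C\nu\qquad\text{for all }k\ge C\nu^{-12}.
\]
\end{enumerate}
The constants do not depend on $\nu$, $w$ or $u^{(0)}$.
\end{theorem}

Part (i) does not depend on how $w$ was found, so it applies to a trained smooth network. It says that approximate self-consistency certifies near-optimality. We have not optimized the exponents.

\begin{proof}
For bounded $F$, the heat kernel representation gives
\[
\|D^j\widehat SF\|_\infty\le C\|F\|_\infty\int_0^\infty\!\!\int_0^\infty e^{-s-s'}(s\nu+s'\varepsilon)^{-j/2}\,ds\,ds' .
\]
For $j=2$, use $(s\nu+s'\varepsilon)^{-1}\le(s\nu)^{-7/8}(s'\varepsilon)^{-1/8}$. For $j=3$, drop $e^{-s}$ and integrate in $s$ first. It follows that the fit $u=\widehat S\Phi$ of any cost $\Phi$ satisfies
\begin{equation}\label{eq:ubounds}
|\nabla u|\le C\nu^{-1/2},\qquad |D^2u|\le C\nu^{-13/4},\qquad |D^3u|\le C\nu^{-1}\varepsilon^{-1/2}=C\nu^{-10}.
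\end{equation}
On this range of gradients, the derivatives in A3 are at most $C\nu^{-3/2}$. With $Z=\nabla\Delta u$, we obtain
\begin{equation}\label{eq:bbounds}
\varepsilon|Z|\le C\nu^8,\quad |Db_u|\le C\nu^{-19/4},\quad |\Delta b_u-H_{pp}Z|\le C\nu^{-8},\quad |D^2b_u|\le C\nu^{-12}.
\end{equation}
If $w$ is admissible and $|\nabla w|\le C\nu^{-1/2}$, then almost everywhere
\begin{equation}\label{eq:bdiff}
\begin{aligned}
|b_w-b_u|+|l_w-l_u|&\le C\nu^{-2}|\nabla(w-u)|,\\
|D(b_w-b_u)|&\le C\nu^{-19/4}|\nabla(w-u)|+C\nu^{-3/2}|D^2(w-u)| .
\end{aligned}
\end{equation}

(i) Put $\Phi=\Phi_w$, $u=\widehat S\Phi$, $b=b_u$ and $v=S\Phi=u-\varepsilon\Delta u$. By Lemma~\ref{lem:err}, it suffices to verify \eqref{eq:star}. The first inequality holds because $\nabla u-\nabla v=\varepsilon Z$. Since $u-\Phi=(\nu+\varepsilon)\Delta u-\nu\varepsilon\Delta^2u$, equation \eqref{eq:Phi} becomes
\begin{equation}\label{eq:Phi3}
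\partial_t\Phi+H(x,\nabla u)-\rho\Phi=\nu\,b\cdot Z+\varepsilon\,b\cdot Z-\nu\varepsilon\,b\cdot\Delta Z+F,
\end{equation}
where
\[
F=\dv\big((b-b_w)\Phi\big)-\Phi\dv(b-b_w)+l_u-l_w .
\]
The term $\nu\,b\cdot Z$ is handled by \eqref{eq:boch}, exactly as in Lemma~\ref{lem:sub}(b). It remains to show that each of the other three terms is at least $-C\nu$ after $S$ is applied.

For $\varepsilon\,b\cdot Z$ this follows from \eqref{eq:bbounds}. By \eqref{eq:bdiff}, \eqref{eq:K} and the hypothesis, $|SF|\le C\nu^{6-19/4}\le C\nu$. For the remaining term, write
\[
-b\cdot\Delta Z=-\Delta(b\cdot Z)+2\sum_i\partial_i(\partial_ib\cdot Z)-(\Delta b-H_{pp}Z)\cdot Z-H_{pp}Z\cdot Z .
\]
The last term, $-H_{pp}Z\cdot Z$, is nonnegative by concavity. Using $\nu S\Delta=S-1$, \eqref{eq:K} and \eqref{eq:bbounds}, we obtain
\[
-\nu\varepsilon\,S[b\cdot\Delta Z]\ge-C\nu^8\big(1+\nu^{1/2-19/4}+\nu^{1-8}\big)\ge-C\nu .
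\]
This proves \eqref{eq:star}.

(ii) The proof of Lemma~\ref{lem:conv} applies with $\widehat S$ in place of $S$, because $(1-\varepsilon\Delta)^{-1}$ is convolution with a probability density. So there is an admissible fixed point $u=\widehat S\Phi$ with $\Phi=\Phi_u$. By (i), $\|\Phi-V\|_1\le C\nu$.

For $k\ge1$, put $E_k(t)=\|\Phi^{(k)}(t)-\Phi(t)\|_{H^{-1}}$, and write $b_k$ and $l_k$ for the velocity and running cost of $u^{(k)}$. The Fourier multiplier of $\widehat S$ gives
\[
\|\nabla(u^{(k)}-u)\|_2\le C\nu^{-1}E_k,\qquad \|D^2(u^{(k)}-u)\|_2\le C\nu^{-10}E_k .
\]
Let $F_k=(b_k-b_u)\cdot\nabla\Phi+l_k-l_u$. Integrate by parts, and use $|\Phi|\le C$ and \eqref{eq:bdiff}. For a suitable $\Lambda=C\nu^{-12}$, this gives
\[
\Big|\int F_k\,\psi\,dx\Big|\le C\big(\|b_k-b_u\|_{H^1}+\|l_k-l_u\|_2\big)\|\psi\|_{H^1}\le\Lambda E_k\|\psi\|_{H^1}.
\]
Let $\psi$ solve $\partial_s\psi+\dv(b_k\psi)+\rho\psi=0$ forward in time, from smooth data at $s=t$. Since $\|b_k\|_{C^2}\le C\nu^{-12}$, the energy estimate gives $\|\psi(s)\|_{H^1}\le e^{\Lambda(s-t)}\|\psi(t)\|_{H^1}$, after the constant in $\Lambda$ is enlarged. By \eqref{eq:diff},
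\[
\int(\Phi^{(k+1)}-\Phi)(t)\,\psi(t)\,dx=\int_t^T\!\!\int F_k\,\psi\,dx\,ds .
\]
Hence $E_{k+1}(t)\le\Lambda\int_t^Te^{\Lambda(s-t)}E_k(s)\,ds$. Since $E_1\le C$ by \eqref{eq:above}, induction gives
\[
E_{k+1}\le Ce^{\Lambda T}(\Lambda T)^k/k!\le Ce^{-k}\qquad\text{for }k\ge e^3\Lambda T .
\]
Finally, $\Phi^{(k)}\ge V$, so
\[
\|\Phi^{(k)}-V\|_1=\int(\Phi^{(k)}-V)\,dx\le\|\Phi-V\|_1+CE_k .
\]
This is at most $C\nu$ for $k\ge C\nu^{-12}$.
\end{proof}

\section{Examples}\label{sec:5}

We return to Algorithm~\ref{alg} and take $\cC=\{0\}$. The first example gives explicit constants. The second shows that both orders in \eqref{eq:main1} are sharp.

\subsection{Separable problems}

\begin{proposition}\label{prop:sep}
Let Assumption~\ref{ass} hold with $g=g(a)$ and $l=l_0(a)+q(x)$. Suppose $\Delta h\le K_0$ and $\Delta q\le K_1$. Put $A=K_0+K_1\min\{T,1/\rho\}$, with $1/0=\infty$. Then for every $\mu\in(0,1)$ and every $t$,
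\[
\frac1{|\T^d|}\int(\Phi_\mu-V)\,dx\le A\nu,\qquad -\sqrt{2d\nu}\,\Lip V(t)\le u_\mu-V\le A\nu .
\]
\end{proposition}

\begin{proof}
Here $H=H_0(p)+q(x)$, so \eqref{eq:chain} gives $\Delta[H(\cdot,\nabla w)]\le H_p\cdot\nabla\Delta w+K_1$. Since $u_\mu=S\Phi_\mu$, the proof of Lemma~\ref{lem:sub}(b) yields
\[
\partial_tu_\mu+H(x,\nabla u_\mu)-\rho u_\mu\ge-\nu K_1,\qquad u_\mu(T)\le h+\nu K_0 .
\]
Integration along controlled trajectories gives $u_\mu\le V+A\nu$. The mean bound follows from $\int\Phi_\mu=\int u_\mu$. The lower bound follows from $u_\mu\ge SV$ and \eqref{eq:K}.
\end{proof}

Thus the bound on the mean excess cost depends on the dimension only through the Laplacians of the data. For $\rho>0$ it is also uniform in the horizon.

\subsection{A stationary shock}

Take $d=1$, $T=1$, $\rho=0$, $\cU=[-3,3]$ and
\[
g=a,\qquad l=\tfrac12a^2+q(x),\qquad q=2\sin^2(x/2),\qquad h=4-4|\cos(x/2)| .
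\]
Assumption~\ref{ass} holds. Along any trajectory,
\begin{equation}\label{eq:ex}
l+\frac{d}{ds}h(X)\ge\tfrac12a^2+q-\sqrt{2q}\,|a|\ge0 .
\end{equation}
Equality holds for the control $a=-h'$, with either one-sided derivative at $\pi$. Hence $V(t,x)=h(x)$, and there is a shock at $x=\pi$.

\begin{proposition}\label{prop:sharp}
In this example there is $c>0$ such that, for all $\nu\le1$,
\[
\sup_t\|\Phi_\mu-V\|_1\ge\nu/128,\qquad \sup_t\|\Phi_\mu-V\|_\sharp\ge c\sqrt\nu .
\]
\end{proposition}

\begin{proof}
Put $\alpha=\sqrt\nu$ and $W=\Phi_\mu-V$. Then $u_\mu=Sh+SW$ and $K(z)=e^{-|z|/\alpha}/(2\alpha)$. By symmetry $(Sh)'(\pi)=0$, and $|(Sh)''|\le2/\alpha$. So $|(Sh)'|\le\frac14$ on $I=\{|x-\pi|\le\alpha/8\}$.

From $\nu(SW)''=SW-W$ we get $\|(SW)'\|_\infty\le2\|W\|_1/\nu$. Splitting $|K'|*W$ over intervals of length $\alpha$ gives $\|(SW)'\|_\infty\le C\|W\|_\sharp/\alpha$. If $\|(SW)'\|_\infty>\frac14$ at some time, both claims follow.

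Otherwise the greedy control satisfies $|a|\le\frac12$ on $I$ at all times. A trajectory that starts within $\alpha/16$ of $\pi$ then stays in $I$ for a time $\alpha/8$. On $I$ we have $q\ge\frac32$, so the left side of \eqref{eq:ex} is at least $\frac12$ during this time. The excess cost is the time integral of that left side. Hence $W(0,x)\ge\alpha/16$ on an interval of length $\alpha/8$, and both claims follow again.
\end{proof}

The example also shows that some averaging is necessary in \eqref{eq:main1}. By uniqueness, $u_\mu$ is symmetric about $\pi$. The trajectory from $\pi$ therefore stays there, and its excess cost at $t=0$ equals $2$ for every $\mu$.

\section{Conclusion}\label{sec:6}

Under Assumption~\ref{ass}, the value-gradient loss turns policy iteration along deterministic characteristics into a globally convergent method, whose limit approaches the viscosity solution as $\mu\to1$. The proof uses no monotonicity of the iteration. It uses the fact that the least-squares fit is a resolvent of the Laplacian. This operator preserves positivity and the mean, and together with the concavity of the Hamiltonian it gives the main error term a favorable sign.

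Several questions remain open. We have not treated unprojected gradient labels, whose derivatives can be very large near a shock. We fit with respect to Lebesgue measure, whereas \cite{BHYZ} samples along finitely many trajectories. The polynomial iteration bound is proved only for the loss \eqref{eq:loss2} under A3. Finally, Corollary~\ref{cor:inf} uses time-dependent policies, and we do not know whether the stationary iteration converges at every discount rate.

\end{document}
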